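# XOR-CD at Its Limit: Error Floors for Likelihood Learning with Black-Box Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-CD (Ding et al., 2021) fits a constrained exponential family using a sampler that is correct within a factor δ, and is claimed to approach the maximum likelihood. We determine what this guarantee gives a learner that does not know the constraints and uses the sampler as a black box. In the worst case over bounded features, the log-likelihood loss is exactly $\frac{\delta-1}{\delta+1}\ln\delta$. XOR-CD reaches this floor, and no learner with $2^{o(d)}$ samples gets below it, where $d$ is the number of parameters. The result extends to $f$-divergence guarantees. If the sampler is only known to give each outcome at least $1-\tau$ times its probability, for a fixed $\tau\le1/2$, then a loss of $d^{\,a}$ is unavoidable with $\exp(d^{\,a})$ samples, where $a=\Omega(1/\ln(1/\tau))$. For binary features and unlimited samples, the optimal loss is asymptotically one third of the XOR-CD floor as $\delta\to1$.

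## 1. Introduction

Likelihood training of a constrained model requires samples from that model, and these samples are rarely exact. Ding et al. (2021) obtain them from XOR-Sampling (Ermon et al., 2013), whose probabilities are within a factor δ of the true ones. Their main theorem uses only this property of the sampler. It asserts that for $\delta\le\sqrt2$ the likelihood gap can be made arbitrarily small.

A two-outcome example shows that the property is insufficient for their algorithm (Section 3.1). That leaves the **learning problem** open. A different learner could query parameters far from the optimum, compare the answers, and try to remove the bias. We show how much such a learner can gain.

1. **An exact floor.** For each $f$-divergence guarantee, the worst-case gap is the largest value of KL(sampler ‖ model) that the guarantee permits. XOR-CD attains it with polynomially many samples on instances of polynomial scale. Going below it can require exponentially many.
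2. **The two sides of the guarantee differ.** An upper bound on the sampler's probabilities gives a floor independent of the dimension. A lower bound alone, or a small constant error in total variation, gives a gap polynomial in $d$ for every learner with polynomially many samples. For total variation error at most $1/100$, exponentially many samples reduce the gap to a constant.
3. **Binary features allow a factor of three.** With unlimited samples and $\delta\to1$, the optimal gap is $(\frac16+o(1))\ln^2\delta$ for binary features. For general features it is $(\frac12+o(1))\ln^2\delta$, already with one parameter.

The first two lower bounds also hold when the learner can test whether a structure satisfies the constraints. They concern the sampler's guarantee, not a particular hashing algorithm: direct access to an NP oracle permits exact sampling (Bellare et al., 2000). In our constrained instances, the features depend on only some of the variables.

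## 2. Preliminaries

### 2.1. Exponential Family Models

An instance consists of a finite set Ω, features $\phi:\Omega\to\mathbb R^d$, positive weights $w$, and a training set with feature mean μ. Write

$$P_\theta(\omega)=\frac{w(\omega)e^{\theta\cdot\phi(\omega)}}{Z(\theta)},\qquad f(\theta)=\ln Z(\theta)-\theta\cdot\mu .$$

Up to a constant, $f$ is the negative log-likelihood. We assume it has a minimizer $\theta^*$ and put $\mathrm{gap}(\theta)=f(\theta)-f(\theta^*)$. Let $G$ be the diameter of $\phi(\Omega)$.

A **learner** knows Ω, φ and the training set, but not $w$. It adaptively submits any parameters θ and receives an independent sample from a distribution $Q_\theta$ for each query. Its computation is unrestricted.

One may think of $w(\omega)$ as the number of valid structures of type ω. Supplementary Section A makes this precise and adds membership queries.

### 2.2. Contrastive Divergence Learning

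XOR-CD performs the update $\theta_{t+1}=\theta_t+\eta v_t$. Here $v_t$ is the mean feature of a random training batch minus the mean feature of a batch from $Q_{\theta_t}$. It returns the average $\bar\theta$ of its iterates, which we index from $0$ to $T-1$.

### 2.3. Approximate Samplers

Let $g:(0,\infty)\to[0,\infty]$ be convex and finite near 1, with $g(1)=0$, and let $\tau>0$. A sampler is **$(g,\tau)$-accurate** if every $Q_\theta$ has full support and

$$\mathbb E_{Q_\theta}\,g(P_\theta/Q_\theta)\le\tau .$$

Pointwise guarantees correspond to $g$ being zero on an interval and infinite elsewhere. Define

$$\Phi=\sup\{\mathbb E[-\ln C]:\ C>0\text{ takes finitely many values},\ \mathbb EC=1,\ \mathbb Eg(C)\le\tau\}.$$

This is the largest value of $\mathrm{KL}(Q\|P)$ compatible with the guarantee.

| Guarantee | Φ |
|---|---|
| $P/\delta\le Q\le\delta P$ (XOR-Sampling) | $\Gamma(\delta):=\frac{\delta-1}{\delta+1}\ln\delta$ |
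| $Q\le\delta P$ | $\ln\delta$ |
| $\mathrm{KL}(Q\Vert P)\le\tau$ | $\tau$ |
| $\chi^2(Q\Vert P)\le\tau$ | $\ln(1+\tau)$ |
| $Q\ge P/\delta$, or $\mathrm{TV}(Q,P)\le\tau$ | $\infty$ |

Throughout, $\delta>1$. We call a sampler satisfying the first row a **δ-sampler**.

## 3. Error Floors

### 3.1. Convergence to the Optimal Floor

A multiplicative bound on $\mathbb E\phi$ need not survive subtraction of the data mean. This invalidates Equations 8 and 9 of Ding et al. (2021).

**Example.** Let δ be rational, $\Omega=\{0,1\}$, $\phi(\omega)=\omega$, and $\mu=\delta/(1+\delta)$. With $p=P_\theta(1)$, the rule

$$Q_\theta(1)=\min\{\delta p,\ 1-(1-p)/\delta\}$$

defines a δ-sampler. XOR-CD is then unbiased stochastic gradient descent on the strictly convex function with derivative $Q_\theta(1)-\mu$. That function is minimized at $p=1/(1+\delta)$, where the likelihood gap is $\Gamma(\delta)$. As $\eta\to0$ and $\eta T\to\infty$, the output converges to this point in probability. In the same limit, the bound in their Theorem 2 tends to zero.

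The following theorem is a valid replacement.

**Theorem 1.** *With a $(g,\tau)$-accurate sampler and any batch sizes, XOR-CD satisfies*

$$\mathbb E\,\mathrm{gap}(\bar\theta)\le\Phi+\frac{\|\theta_0-\theta^*\|^2}{2\eta T}+\frac{\eta G^2}{2}.$$

Our main result is that no other learner can improve the first term with subexponentially many queries.

**Theorem 2 (main).** *Fix $(g,\tau)$ and a real number $L<\Phi$. There is $c>0$ such that the following holds for all large $d$. For every learner making at most $e^{cd}$ queries, there are an instance with $d$ parameters and a $(g,\tau)$-accurate sampler on which*

$$\Pr[\mathrm{gap}(\hat\theta)\ge L]\ge1-e^{-cd}.$$

*The instance has $|\Omega|=2d$, $G\le4$, $\|\theta^*\|=O(\sqrt d)$, and $d$ training examples.*

When Φ is finite, Theorem 1 gives gap $\Phi+\gamma$ on these instances with $O(d/\gamma^2)$ samples. Reaching $\Phi-\gamma$ takes $e^{\Omega(d)}$ samples. For $\delta=\sqrt2$, the floor is about $0.0595$.

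The difficulty in Theorem 2 is that the learner can use extreme parameters to isolate two outcomes and compare their weights. We prevent this by adding a light copy of every outcome with its centered features doubled. The copy barely changes the optimal likelihood. However, any query that concentrates on a few original outcomes gives far more mass to their copies. The sampler can therefore ignore the hidden weights unless the query is already correlated with them.

### 3.2. One-Sided and Additive Guarantees

Near-uniform generators (Chakraborty et al., 2013) bound each probability only from below. Markov chain samplers usually come with a total variation bound. Theorem 2 shows that neither guarantee gives a dimension-free floor with subexponentially many queries. A different construction shows polynomial growth.

**Theorem 3.** *Fix $\tau\in(0,\frac12]$. There is $a=\Omega(1/\ln(1/\tau))$ such that the following holds for infinitely many $d$. For every learner making at most $\exp(d^{\,a})$ queries, there are an instance and a sampler with*

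$$Q_\theta\ge(1-\tau)P_\theta\quad\text{for every }\theta,$$

*on which $\mathrm{gap}(\hat\theta)\ge d^{\,a}$ with probability $1-o(1)$. The features lie in $\{\pm1,\pm2\}^d$. Both $\|\theta^*\|$ and the training set size are polynomial in $d$, and $|\Omega|\le2^{d+1}$.*

This sampler also satisfies $\mathrm{TV}(Q_\theta,P_\theta)\le\tau$. The obstruction is the number of queries, as the next result shows.

**Proposition 1.** *Suppose $\mathrm{TV}(Q_\theta,P_\theta)\le1/100$ for all θ, and a bound $R\ge\|\theta^*\|$ is known. Then $|\Omega|(2+RG)^{O(d)}$ queries suffice for gap at most 5, with probability at least $0.99$.*

### 3.3. Binary Features

The experiments on routes and Latin squares in Ding et al. (2021) use binary features. Every binary feature vector is a vertex of the feature polytope, so a learner can isolate it. Put

$$\varepsilon=\ln\delta,\qquad \sigma(x)=\ln\frac{\sinh x}{x}.$$

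**Theorem 4.** *Consider δ-samplers, with no limit on the number of queries.*

*(a) Suppose the features are binary and a bound on $\max w/\min w$ is known. For every $\gamma>0$, a learner making finitely many queries achieves gap at most $\sigma(\varepsilon)+\gamma$ with probability at least $1-\gamma$.*

*(b) Let $x>0$ solve $x+\sigma(x)=\varepsilon$. For every $L<\sigma(x)$, there is a finite family of instances with one-hot features on which every learner has worst-case expected gap at least $L$.*

*(c) With one real-valued feature, every learner has worst-case expected gap at least $(\frac12-o(1))\varepsilon^2$ as $\delta\to1$.*

Both $\sigma(\varepsilon)$ and $\sigma(x)$ equal $(\frac16+o(1))\varepsilon^2$, whereas $\Gamma(\delta)=(\frac12+o(1))\varepsilon^2$. The example in Section 3.1 has a binary feature. Thus the learner in (a) improves on the worst case of XOR-CD by an asymptotically optimal factor of three. It may need exponentially many queries.

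## 4. Related Work

Biased gradient analyses for likelihood learning include Honorio (2012) and Atchadé et al. (2017). Jiang et al. (2018) and Glaser et al. (2024) analyze contrastive divergence under assumptions on its Markov kernel. Singh and Vishnoi (2014) compute maximum entropy distributions from approximate counting oracles. Theorem 1 combines the Gibbs variational principle with the standard approximate subgradient argument (see Kiwiel, 2004). The expression $\Gamma(\delta)$ is a known bound on divergence under bounded likelihood ratios (see Binette, 2019). To our knowledge, the lower bounds over all learners and the constant $1/6$ are new.

Other work studies different inexact oracles. Sinclair and Jerrum (1989) turn rough counts into accurate samples, and Golowich et al. (2026) prove a near-quadratic query lower bound for that task. Gu et al. (2026) characterize which score errors allow sampling with vanishing bias. Block and Shetty (2026) estimate partition functions under $f$-divergence assumptions when density ratios can be evaluated. Kolmogorov (2018) proves sample lower bounds with an exact Gibbs sampler.

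Two proofs borrow established ideas. Theorem 3 hides a direction, as in the statistical query constructions of Diakonikolas et al. (2017). It uses nearly orthogonal vectors as in the gap Hamming lower bound of Sherstov (2012). The key inequality in Theorem 4(a) is a weighted form of Landau's (1953) inequality for tournament scores.

## 5. Conclusion

For general features and subexponentially many black-box samples, XOR-CD has the best possible error floor. The floor is positive, and it is finite because the guarantee bounds the sampler's probabilities from above.

We have not determined the optimal floor for binary features with polynomially many queries, or the optimal exponent in Theorem 3. Our lower bounds also leave open the case in which every variable is a feature and the weights can be evaluated.

# Supplementary Materials

## A. Unknown Weights as Unknown Constraints

The families used for Theorems 2 and 3 have rational weights. Scale them by a common factor so that they are integers in $[N_1,N_2]$. This does not change the models.

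For each ω, choose a uniformly random set $W_\omega\subseteq\{0,1\}^m$ of size $w(\omega)$ that contains the zero string. Define

$$\mathcal X=\{(\omega,y):y\in W_\omega\},\qquad\phi(\omega,y)=\phi(\omega),$$

with constant carrier measure. Replace each training example ω by $(\omega,0)$. The sampler draws $\omega\sim Q_\theta$ and then a uniform $y\in W_\omega$. Likelihood ratios and gaps are unchanged.

Suppose a learner makes $q$ sampling or membership queries for $\mathcal X$. We simulate it in the model of Section 2.1. Attach a fresh uniform string to each sampled ω. Answer a membership query positively only if $y=0$ or the pair was previously sampled.

Given the real history, the unseen members of $W_\omega$ form a uniform subset of the untouched strings. The simulation can differ from the real interaction in three ways:

- A real sample repeats a known member, with probability at most $(q+1)/N_1$.
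- A simulated sample hits a touched string, with probability at most $(q+1)/2^m$.
- A membership query finds an unseen member, with probability at most $N_2/(2^m-q-1)$.

For $N_1\ge4q$ and $2^m\ge2N_2$, the total variation error is therefore $O(q^2/N_1+qN_2/2^m)$. In both families, a sufficiently large scaling and $m=O(d)$ make this error $e^{-\Omega(d)}$. Hence Theorems 2 and 3 hold, with adjusted constants, for constraint sets on $O(d)$ binary variables with membership queries.

## B. Proofs

### B.1. The Values of Φ and Proof of Theorem 1

For $C\in[1/\delta,\delta]$ with mean one, convexity of $-\ln$ shows that the extreme law is supported on the endpoints. It has $\Pr[C=\delta]=1/(1+\delta)$ and gives $\Gamma(\delta)$.

If only $C\ge1/\delta$ is required, then $\mathbb E[-\ln C]\le\ln\delta$. This value is approached by putting mass tending to one at $1/\delta$ and the remaining mass at a large value.

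The KL row is immediate. The $\chi^2$ condition reads $\mathbb E[1/C]\le1+\tau$, so Jensen's inequality gives $\ln(1+\tau)$. The preceding laws approach this bound. For the last row, put a small fixed mass at a value tending to zero and the remaining mass just above one.

**Lemma 1.** *For every distribution $Q$ on Ω and every θ,*

$$\mathrm{gap}(\theta)\le(\theta^*-\theta)\cdot(\mu-\mathbb E_Q\phi)+\mathrm{KL}(Q\|P_\theta).$$

*Proof.* Expanding the divergences shows that the right side minus the left side equals $\mathrm{KL}(Q\|P_{\theta^*})\ge0$. ∎

*Proof of Theorem 1.* We have $\mathrm{KL}(Q_\theta\|P_\theta)\le\Phi$ and $\|v_t\|\le G$. Lemma 1 gives

$$\mathbb E\,\mathrm{gap}(\theta_t)\le\Phi+\mathbb E[(\theta^*-\theta_t)\cdot v_t]\le\Phi+\frac{\mathbb E\|\theta_t-\theta^*\|^2-\mathbb E\|\theta_{t+1}-\theta^*\|^2}{2\eta}+\frac{\eta G^2}{2}.$$

Average over $t$ and use convexity of $f$. ∎

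### B.2. The Doubling Construction

Let $\Omega_0$ have $N$ elements, and let $\psi:\Omega_0\to\mathbb R^d$ have average zero. Given $\kappa>0$ and a hidden positive function $h$, set

$$\Omega=\Omega_0\times\{1,2\},\qquad\phi(x,j)=j\psi(x),\qquad w(x,1)=\frac{h(x)}N,\qquad w(x,2)=\frac\kappa N .$$

The training set will be independent of $h$ and have $\mu=0$, so $f=\ln Z$. A minimizer exists because zero is in the relative interior of the feature polytope.

Let $\Pi_\theta$ be the model with $h\equiv1$. Put

$$\pi_\theta(x)=\Pi_\theta(x,1),\qquad z_\theta=1+\sum_x\pi_\theta(x)(h(x)-1).$$

**Lemma 2.** *For every θ,*

$$N\sum_x\pi_\theta(x)^2\le\frac1{4\kappa},\qquad f(\theta)\ge\ln z_\theta .$$

*The ratio $P_\theta/\Pi_\theta$ equals $h(x)/z_\theta$ at $(x,1)$ and $1/z_\theta$ at $(x,2)$.*

*Proof.* Let $A$ and $B$ be the averages of $e^{\theta\cdot\psi}$ and $e^{2\theta\cdot\psi}$. Jensen's inequality gives $A\ge1$. Therefore

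$$N\sum_x\pi_\theta(x)^2=\frac{B}{(A+\kappa B)^2}\le\frac{B}{4\kappa AB}\le\frac1{4\kappa}.$$

The other assertions follow from $Z(\theta)=(A+\kappa B)z_\theta$. ∎

In each application, $h$ is random and determines a set of *safe* parameters. We use the sampler

$$Q_\theta=\begin{cases}\Pi_\theta&\text{if }\theta\text{ is safe},\\P_\theta&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 3.** *Suppose each fixed θ is unsafe with probability at most β. A learner making $q$ queries to (1) outputs a safe parameter with probability at least $1-(q+1)\beta$.*

*Proof.* Run the learner with every answer drawn from $\Pi_\theta$. Its queries and output are independent of $h$, so all are safe with probability at least $1-(q+1)\beta$. This run can be coupled with the real one so that they agree on that event. ∎

### B.3. Proof of Theorem 2

Assume $L>0$, since otherwise there is nothing to prove. Choose a feasible $C$ with $\mathbb E[-\ln C]>L$, and move it slightly toward the constant 1. We may then assume that $\mathbb Eg(C)<\tau$ and that all values of $C$ lie in the interior of the domain of $g$. A further small perturbation of its values and probabilities makes the values rational and preserves the mean.

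Write $p_s=\Pr[C=s]$. Let $s_-$ and $s_+$ be the extreme values of $C$, and put

$$\gamma=\tfrac13\big(\mathbb E[-\ln C]-L\big).$$

Apply the doubling construction with $\Omega_0=[d]$ and $\psi(i)=e_i-\mathbf 1/d$. Let the $h(i)$ be independent copies of $C$. Choose a rational $0<\kappa\le\gamma s_-^2/s_+$. The training set contains each $(i,1)$ once. Clearly $G\le4$.

**Safe parameters.** For a small constant $\zeta>0$, call θ safe if

$$\Big|\sum_i\pi_\theta(i)\big(\mathbf 1[h(i)=s]-p_s\big)\Big|\le\zeta\quad\text{for every value }s\text{ of }C.$$

By Lemma 2 and Hoeffding's inequality, each of these finitely many conditions fails with probability at most $2e^{-8\kappa\zeta^2d}$.

For safe θ, we have $z_\theta=1+O(\zeta)$ because $\mathbb EC=1$. Put $\alpha=\sum_i\pi_\theta(i)\le1$. Continuity of $g$ at 1 and at the values of $C$ gives, uniformly over safe θ,

$$\mathbb E_{\Pi_\theta}\,g(P_\theta/\Pi_\theta)=\alpha\,\mathbb Eg(C)+o(1)\qquad(\zeta\to0).$$

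Fix ζ so small that this is at most τ and $\ln z_\theta\ge-\gamma$. Then (1) is $(g,\tau)$-accurate for every $h$. Also, every safe θ has $f(\theta)\ge-\gamma$.

**A better parameter.** Let $m=d^{-1}\sum_i\ln h(i)$ and $\theta_i^\circ=m-\ln h(i)$. Then

$$Z(\theta^\circ)=e^m+\frac{\kappa e^{2m}}d\sum_i h(i)^{-2},\qquad\text{so}\qquad f(\theta^\circ)\le m+\gamma .$$

With probability $1-e^{-\Omega(d)}$, we have $m\le\mathbb E\ln C+\gamma$. On this event every safe θ satisfies

$$\mathrm{gap}(\theta)\ge\mathbb E[-\ln C]-3\gamma=L .$$

Lemma 3 gives the claimed probability for sufficiently small $c$, on average over $h$ and hence for some $h$.

**The norm of the optimum.** Choose $\theta^*$ with coordinate sum zero, and let $y_i=e^{\theta_i^*}$. Stationarity says that $h(i)y_i+2\kappa y_i^2$ is independent of $i$. Some $y_i$ is at least one and some is at most one. The common value therefore lies in $[s_-+2\kappa,\ s_++2\kappa]$. Every $y_i$ then lies between two positive constants, so $\|\theta^*\|=O(\sqrt d)$. ∎

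### B.4. Proof of Theorem 3

Constants in this proof may depend on τ, except in the bound on $r$.

**A polynomial.** Set

$$s^2=4\ln(6e^2/\tau),\qquad k=\lceil s^2\rceil,\qquad r=2k+4=O(\ln(1/\tau)),$$

and define

$$p(z)=z^{2k}(z^2-s^2)(2k+6-z^2).$$

This polynomial has degree $r$. It is nonpositive on $[-s,s]$ and has a finite maximum $p_+$ on $\mathbb R$. For a standard Gaussian ξ, the moment recurrence gives

$$\mathbb Ep(\xi)=\big[5(2k+1-s^2)-2(2k+1)\big]\,\mathbb E\xi^{2k}>0 .$$

The moments of normalized sums of random signs converge to Gaussian moments. Hence there is $p_0>0$ such that, for all large $D$ and all $u\in\{\pm1\}^D$,

$$\bar p:=\mathbb E_{x}\,p\big(u\cdot x/\sqrt D\big)\ge p_0,$$

where $x$ is uniform on $\{\pm1\}^D$.

**The instance.** Take $\Omega_0=\{\pm1\}^D$. Let ψ list all multilinear monomials of degrees $1,\dots,r$, so $D\le d\le D^r$.

For the training set, use the first copy of an $r$-wise independent multiset of size $D^{O(r)}$ (Alon et al., 1986). On such a multiset every one of these monomials has mean zero.

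Put $H=D^{1/4}$ and $b=2p_++p_0$. Let κ be a power of $1/2$ in $[\frac12e^{-bH},e^{-bH}]$. Draw $u$ uniformly from $\{\pm1\}^D$ and define

$$A_u=\{x:|u\cdot x|>s\sqrt D\},\qquad h(x)=\begin{cases}\kappa&x\in A_u,\\1&x\notin A_u.\end{cases}$$

Call θ safe if $\pi_\theta(A_u)\le\tau$. For safe θ, we have $z_\theta\ge1-\tau$. Lemma 2 then gives $\Pi_\theta\ge(1-\tau)P_\theta$ and $f(\theta)\ge-\ln2$. Thus (1) has the required guarantee.

**A better parameter.** Choose $\theta^\circ$ so that

$$\theta^\circ\cdot\psi(x)=H\big(p(u\cdot x/\sqrt D)-\bar p\big).$$

Bounding the contributions of $A_u^c$, $A_u$ and the second copy separately gives

$$Z(\theta^\circ)\le e^{-Hp_0}+\kappa e^{Hp_+}+\kappa e^{2Hp_+}\le3e^{-Hp_0}.$$

Every safe θ therefore has

$$\mathrm{gap}(\theta)\ge p_0D^{1/4}-\ln6.\tag{2}$$

**Unsafe directions are rare.** Fix θ, and call $u$ bad if $\pi_\theta(A_u)>\tau$. Set

$$t=\lceil bH+2\ln(2/\tau)\rceil+1,\qquad m=\lceil2t/\tau\rceil=O(D^{1/4}).$$

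We claim that there are no bad $u_1,\dots,u_m$ with $|u_i\cdot u_j|\le D/m$ for all $i\ne j$.

Suppose there were. Let $E$ be the set of points belonging to at least $t$ of the sets $A_{u_j}$. Then

$$\tau m<\sum_j\pi_\theta(A_{u_j})\le m\,\pi_\theta(E)+t,$$

so $\pi_\theta(E)>\tau/2$.

For each $x\in E$, some signed sum $v$ of $t$ of the $u_j$ satisfies $v\cdot x>ts\sqrt D$. Each such sum has $\|v\|^2\le tD+t^2D/m\le2tD$. There are at most $(2em/t)^t\le(6e/\tau)^t$ such sums. Hoeffding's inequality bounds the uniform measure of $E$ by

$$(6e/\tau)^te^{-ts^2/4}=e^{-t}.$$

Cauchy–Schwarz and Lemma 2 now give

$$\pi_\theta(E)\le\sqrt{e^{-t}/(4\kappa)}\le e^{(bH-t)/2}<\tau/2,$$

a contradiction.

Take a maximal family of bad vectors whose pairwise inner products are at most $D/m$ in absolute value. It has fewer than $m$ members. Every bad vector has inner product greater than $D/m$ in absolute value with one of them. Thus

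$$\Pr_u[\theta\text{ is unsafe}]\le2m\,e^{-D/(2m^2)}=e^{-\Omega(\sqrt D)}.$$

Put $a=1/(5r)$, so that $d^{\,a}\le D^{1/5}$. Lemma 3 and (2) give the lower bound.

**The norm of the optimum.** Since $Z(\theta^*)\le Z(0)\le2$, the second copy gives $\theta^*\cdot\psi(x)\le O(D)$ for every $x$. This function has mean zero, so its mean absolute value is $O(D)$. Each coefficient of $\theta^*$ is a Fourier coefficient of it and is therefore $O(D)$ in absolute value. Hence $\|\theta^*\|=O(D\sqrt d)$. ∎

### B.5. Proof of Proposition 1

Take a $1/(200G)$-net of the radius-$R$ ball. At every net point, estimate $Q_\theta$ within $1/200$ in total variation. The stated number of queries suffices for all estimates to hold with probability $0.99$.

Choose weights $w'$ such that their model $P'_\theta$ is within $3/200$ of each estimate and their loss has a minimizer $\hat\theta$ in the ball. The true weights qualify. Output $\hat\theta$.

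For any weights, changing θ by Δ changes the model by at most $G\|\Delta\|$ in total variation. Hence $\mathrm{TV}(P_\theta,P'_\theta)\le0.04$ throughout the ball.

Let $Y=(\theta^*-\hat\theta)\cdot(\phi-\mu)$. Write $P_t$ and $P'_t$ for the two models at $\hat\theta+t(\theta^*-\hat\theta)$, and put

$$F(t)=\ln\mathbb E_{P_0}e^{tY},\qquad \tilde F(t)=\ln\mathbb E_{P'_0}e^{tY}.$$

Then $\mathrm{gap}(\hat\theta)=-F(1)$. Optimality of $\hat\theta$ for $w'$ gives $\mathbb E_{P'_0}Y=0$.

Let $t$ be the largest point of $[0,1]$ with $\tilde F(t)\le0.1$. The function $e^y-1-y$ is nonnegative, and it is at least $1/e$ for $y\le-1$. Therefore

$$P'_0(tY<-1)\le e(e^{0.1}-1)<0.29 .$$

It follows that $P_0(tY\ge-1)\ge0.67$ and $F(t)\ge-1+\ln0.67$. This finishes the proof if $t=1$.

Otherwise $\tilde F(t)=0.1$, so $P'_t(Y<0)\le e^{-0.1}$. Consequently

$$F(1)-F(t)=\ln\mathbb E_{P_t}e^{(1-t)Y}\ge\ln P_t(Y\ge0)\ge\ln0.055 .$$

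Adding the two bounds gives $F(1)>-5$. ∎

### B.6. Proof of Theorem 4

**(a)** Merge outcomes with equal features. This preserves the guarantee, so we may assume $\Omega\subseteq\{0,1\}^d$ and $\phi(x)=x$.

For each $y\in\Omega$, query $\theta=s(2y-\mathbf1)$ with $s$ large. Then $P_\theta(y)$ is arbitrarily close to one, and

$$P_\theta(x)=P_\theta(y)\,\frac{w(x)}{w(y)}\,e^{-s\|x-y\|_1}.$$

The known weight ratio bounds both the required $s$ and the number of samples needed to estimate every $Q_\theta(x)$ to small relative error. Thus, for any $\varepsilon'>\varepsilon$, we obtain with probability $1-\gamma$ estimates

$$a(x,y)=\ln w(x)-\ln w(y)+e(x,y),\qquad|e(x,y)|\le\varepsilon' .$$

Replacing $a(x,y)$ by $\frac12(a(x,y)-a(y,x))$ makes $e$ antisymmetric and preserves its bound.

Let $\mathcal N$ be the compact convex set of distributions on Ω with mean μ. Map $\nu\in\mathcal N$ to the maximizer over $\nu'\in\mathcal N$ of

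$$\sum_{x,y}\nu'(x)a(x,y)\nu(y)-\sum_x\nu'(x)\ln\nu'(x).$$

The maximizer is unique and depends continuously on ν. Brouwer's theorem gives a fixed point ν. It has full support because $\mathcal N$ contains $P_{\theta^*}$. By Lagrange multipliers, there is $\hat\theta$ with

$$\nu(x)\propto\exp\Big(\sum_ya(x,y)\nu(y)+\hat\theta\cdot x\Big).$$

Output $\hat\theta$.

Put $S(x)=\sum_ye(x,y)\nu(y)$. Then $P_{\hat\theta}\propto\nu e^{-S}$, and antisymmetry gives $\mathbb E_\nu S=0$. Lemma 1 yields

$$\mathrm{gap}(\hat\theta)\le\mathrm{KL}(\nu\|P_{\hat\theta})=\ln\mathbb E_\nu e^{-S}.$$

For a set $A$ with $\nu(A)=p$, pairs within $A$ cancel. Hence

$$\mathbb E_\nu[S\mathbf1_A]\le\varepsilon'p(1-p).$$

Let $U$ be uniform on $[-\varepsilon',\varepsilon']$. Its upper tail of mass $p$ contributes exactly $\varepsilon'p(1-p)$ to its mean. So for every real $t$,

$$\mathbb E_\nu(S-t)_+\le\max_{0\le p\le1}\big[\varepsilon'p(1-p)-tp\big]=\mathbb E(U-t)_+ .$$

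Both variables have mean zero, so $S$ is dominated by $U$ in convex order. Therefore $\ln\mathbb E_\nu e^{-S}\le\sigma(\varepsilon')$. Take $\varepsilon'$ sufficiently close to ε.

**(b)** Let $\Omega=[k]$, with one-hot features and a uniform training set. Put $\rho=e^{2x}$. The definition of $x$ gives

$$\frac{\rho-1}{\ln\rho}=\delta,\qquad\rho\le\delta^2 .$$

For $u=0,\dots,k-1$, take weights $w_u(i)=\rho^{\mathbf1[i>u]}$. We construct one sampler that is valid for all of them.

Given θ, let $\nu(i)\propto e^{\theta_i}$, $t_i=\sum_{j>i}\nu(j)$, and $B(t)=1+(\rho-1)t$. The model for $w_u$ is

$$P^u_\theta(i)=\nu(i)\,\rho^{\mathbf1[i>u]}/B(t_u).$$

Considering $u<i$ and $u\ge i$ separately gives

$$\frac{\nu(i)}{B(t_i)}\le P^u_\theta(i)\le\frac{\rho\,\nu(i)}{B(t_{i-1})}.$$

Define

$$Q_\theta(i)=\delta\int_{t_i}^{t_{i-1}}\frac{dt}{B(t)} .$$

These numbers sum to $\delta\ln\rho/(\rho-1)=1$. Each lies between $\delta\nu(i)/B(t_{i-1})$ and $\delta\nu(i)/B(t_i)$. Thus $Q_\theta\le\delta P^u_\theta$ and $P^u_\theta\le(\rho/\delta)Q_\theta\le\delta Q_\theta$ for every $u$. The learner's output is therefore independent of $u$.

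For instance $u$, the gap is

$$\ln\Big(\frac1k\sum_ie^{v_i}\Big)-\frac1k\sum_iv_i,\qquad v_i=\theta_i+2x\,\mathbf1[i>u].$$

Substitute $\theta_i=\vartheta_i-2xi/k$. Up to a constant independent of $i$, we get $v_i=\vartheta_i-2x[i-u]/k$, where $[i-u]\in\{1,\dots,k\}$ is the residue modulo $k$.

The gap averaged over $u$ is convex in ϑ. It is invariant under cyclic shifts and under adding a constant. Its minimum is thus attained at $\vartheta=0$ and equals

$$\ln\frac{\sinh x}{k\sinh(x/k)} .$$

This tends to $\sigma(x)$ as $k\to\infty$.

**(c)** Fix a large $M$ and put $\kappa=M^{-3}$. Take $\Omega=\{\pm1,\pm M\}$, $\phi(\omega)=\omega$, and training set $\{-1,1\}$. The two instances have weights

$$w_\pm(1)=\frac{1\pm\alpha}2,\qquad w_\pm(-1)=\frac{1\mp\alpha}2,\qquad w_\pm(M)=w_\pm(-M)=\frac\kappa2 .$$

Their partition functions are $Z_\pm=Z_0\pm\alpha\sinh\theta$, where $Z_0=\cosh\theta+\kappa\cosh M\theta$. Let the sampler use the model with $\alpha=0$.

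Put $\beta=\sup_\theta|\sinh\theta|/Z_0(\theta)$. Splitting at $|\theta|=M^{-1/2}$ gives

$$\beta\le\max\big\{M^{-1/2},\ M^3e^{-(M-1)/\sqrt M}\big\},$$

which tends to zero as $M\to\infty$. For both instances,

$$\frac{1-\alpha}{1+\alpha\beta}\le\frac{P_\theta}{Q_\theta}\le\frac{1+\alpha}{1-\alpha\beta}.$$

So $\alpha=\varepsilon/(1+2\beta)$ gives a δ-sampler for all sufficiently small ε.

For every output θ,

$$Z_+(\theta)Z_-(\theta)\ge(\cosh\theta+\kappa)^2-\sinh^2\theta\ge(1+\kappa)^2 .$$

On the other hand, Taylor expansion at zero gives

$$\min_\theta Z_\pm(\theta)=1+\kappa-\frac{\alpha^2}{2(1+\kappa M^2)}+o(\alpha^2).$$

The average of the two gaps is therefore at least

$$\frac{(1-o(1))\,\varepsilon^2}{2(1+2\beta)^2(1+\kappa)(1+1/M)} .$$

The output has the same law on both instances. Let $\varepsilon\to0$ and then $M\to\infty$. ∎
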